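# Single-Exponential Separation of Fundamental Domains for All Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman removes the symmetry of a binary program with a fundamental domain defined by a linear function. For a suitable function the domain is *exact*: it retains one binary point from each orbit. His general separation procedure enumerates the group, which can take $2^{\Theta(k\log k)}$ steps when the group permutes $k$ columns. We show that time $2^k$ times a polynomial suffices, for every permutation group and every rational linear function.

We also prove a converse to the construction: for groups whose coordinate orbits have size two, every exact minimal convex fundamental domain is defined by a linear function. It follows that, under the Exponential Time Hypothesis, no choice of such domains can be separated in subexponential time for all groups.

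## 1 Introduction

Symmetric integer programs contain many equivalent copies of each solution, and a standard remedy is to add inequalities that discard the copies. For example, suppose that column $j$ of a matrix of variables describes the jobs given to machine $j$. If the machines are identical, any permutation of the columns is a symmetry. If they also sit in a network, only the automorphisms of the network survive, and the group can be much less regular.

Friedman [7] proposed keeping the points that maximize a linear function on their orbit. He showed that a "universal ordering vector" gives a minimal fundamental domain with one binary point from each orbit. He separated this domain in time polynomial in the order of the group, and in polynomial time for the cyclic and symmetric groups. He named separation as the remaining obstacle to using the method in general.

In this paper we determine the worst-case cost of separation for permutation groups, up to a constant in the exponent and assuming the Exponential Time Hypothesis (ETH) for the lower bound. Every group on $k$ columns can be handled in time $2^k$ times a polynomial. Under ETH, no choice of minimal convex domains with unique binary representatives allows time $2^{o(k)}$ times a polynomial, whether or not the domains come from ordering vectors.

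Separating Friedman's domain amounts to optimizing a linear function over a permutation group. Buchheim and Jünger [4] treat this NP-hard problem by branch and cut. Single-exponential algorithms are known for coset intersection [14] and for some minimum weight problems in permutation groups [2], but we know of none for arbitrary groups and weights. We use the trellis construction for group codes of Forney and Trott [6]. For the symmetric group it gives the familiar dynamic program over subsets [9, 13]. Our contribution is to prove that, once the columns are suitably ordered, every permutation group has a trellis at most polynomially larger than that of the symmetric group.

The closest work on lower bounds is by Verschae, Villagra and von Niederhäusern [20]. They show that every permutation group on $n$ coordinates has a fundamental domain with fewer than $n$ facets, although it may retain exponentially many equivalent binary points. They ask whether unique representatives are compatible with a small description or with efficient separation. We answer the separation question negatively, assuming P ≠ NP, and the extended formulation question negatively without assumptions.

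The known NP-hardness of lexicographic representatives [3], which underlie orbitopes and symretopes [10, 12], says nothing about other choices. For arbitrary representatives, Anders, Brenner and Rattan [1] show that efficiently generated symmetry breaking predicates would put graph isomorphism in coNP. They also observe that quasi-polynomial circuits always exist. Our lower bound comes from the geometry of the domain: for our hard groups, lexicographic representatives can be found by Gaussian elimination.

Section 2 fixes the definitions and Section 3 reduces separation to a longest path problem. Section 4 bounds the size of that problem. Section 5 proves the converse to Friedman's construction, Section 6 derives the lower bounds, and Section 7 concludes.

## 2 Group Actions and Exact Domains

Let $G$ be a group of permutations of the coordinates of $X=[0,1]^n$. Throughout, a *fundamental domain* is a closed convex set $F\subseteq X$ whose images $gF$ cover $X$ and have pairwise disjoint interiors. For closed convex covering sets, disjointness of the interiors is equivalent to minimality in the sense of [7]. The *multiplicity* of $F$ is the largest number of points that it contains from one binary orbit. We call $F$ *exact* if its multiplicity is one.

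An ordering vector $c\in\mathbb R^n$ defines
$$F_c=\{x\in X \mid c^Tx\ge c^T(gx)\ \ \forall g\in G\}.$$
Friedman's theorem [7, Theorem 2] states that $F_{\hat c}$ is an exact fundamental domain for $\hat c=(2^{n-1},\dots,2,1)$. For a smaller invariant polytope one adds the same inequalities.

A *separation algorithm* for $F$ receives generators of $G$ and a rational $x\in X$. It either confirms that $x\in F$ or writes down, in binary, a rational inequality that is valid on $F$ and violated by $x$. We write "poly" for a polynomial in the input length.

In the *column action*, $x$ is an $r\times k$ matrix and $G$ permutes the set $\Omega$ of its $k$ columns. The case $r=1$ covers all coordinate permutations. If $W(j,i)$ is the inner product of column $j$ of $x$ with column $i$ of $c$, then $c^T(gx)=\sum_jW(j,g(j))$. So to separate $F_c$ it suffices to solve
$$\max_{g\in G}\ \sum_{j\in\Omega}W(j,g(j)). \tag{1}$$

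For $A\subseteq\Omega$, we write $G_{(A)}$ for the pointwise stabilizer and $G_A$ for the setwise stabilizer. If a group $H$ stabilizes $A$, then $H^A$ is the group it induces on $A$. Orders, membership, pointwise stabilizers, orbit transversals and canonical coset representatives are computable from generators in polynomial time [18].

## 3 Separation and Longest Paths

The groups $G_{(A)}$ and $G_{(\Omega\setminus A)}$ have disjoint supports, so their product is direct. Its index in $G$ is
$$\lambda(A)=\frac{|G|}{|G_{(A)}|\,|G_{(\Omega\setminus A)}|}.$$

Order the columns as $\omega_1,\dots,\omega_k$. Put $\Omega_j=\{\omega_1,\dots,\omega_j\}$ and $U_j=G_{(\Omega_j)}G_{(\Omega\setminus\Omega_j)}$. The *trellis* is the layered graph whose nodes at level $j$ are the $\lambda(\Omega_j)$ cosets $gU_j$. For each $g\in G$ it has an arc from $gU_j$ to $gU_{j+1}$ with label $g(\omega_{j+1})$, and identical arcs are merged. Levels $0$ and $k$ have one node each, the source and the sink.

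**Lemma 1.** *The label sequences of the source–sink paths are exactly the sequences $(g(\omega_1),\dots,g(\omega_k))$ with $g\in G$. Each node has at most $k$ outgoing arcs, and they can be listed in polynomial time.*

Proof: Every $g$ gives a path. Conversely, we show by induction that the labels of a path from the source to a node at level $j$ are the values on $\Omega_j$ of some $g$ in that node. Extend such a path by the arc defined by $h$. Then $h=g\sigma\tau$ with $\sigma\in G_{(\Omega_j)}$ and $\tau\in G_{(\Omega\setminus\Omega_j)}$. The element $g\sigma=h\tau^{-1}$ agrees with $g$ on $\Omega_j$ and with $h$ at $\omega_{j+1}$. It lies in $hU_{j+1}$ because $\tau\in U_{j+1}$.

Since $G_{(\Omega_{j+1})}\le U_{j+1}$, the arc defined by $g\sigma\tau$ depends only on $\sigma(\omega_{j+1})$. So a transversal for the $G_{(\Omega_j)}$-orbit of $\omega_{j+1}$ lists the arcs leaving $gU_j$. □

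Give an arc with label $i$ entering level $j$ the length $W(\omega_j,i)$. Then (1) is a longest path problem in an acyclic graph.

The order of the columns matters. For example, let $S_m$ act in the same way on two sets of $m$ columns. Listing one set first produces a level with $m!$ nodes, while listing corresponding columns together gives at most $m2^m$ nodes per level.

## 4 Column Orderings

**Theorem 1.** *There is an absolute constant $d$ such that every permutation group on $k$ points has an ordering of the points with $\lambda(\Omega_j)\le 2^kk^d$ for all $j$.*

The base $2$ is best possible, since $\lambda(\Omega_j)=\binom kj$ for the symmetric group.

We use the following results of Maróti [15, Corollaries 1.1, 1.2 and 1.4], which depend on the classification of finite simple groups. Let $P$ be primitive of degree $b$ and not contain the alternating group $A_b$.

* We have $|P|<50\,b^{\sqrt b}$ and $|P|<3^b$.
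* We have $|P|\le2^{b-1}$ unless $P$ is one of 24 listed groups. By inspection of the list, none has order divisible by $49$ or $81$, and those of degree at most $8$ have order at most $1344$.

We also use Scott's lemma [17]: a subdirect product of copies of a nonabelian simple group is a direct product of full diagonal subgroups, one for each class of a partition of the factors. Finally, for $b\ge7$ every automorphism of $A_b$ is induced by $S_b$, so any two faithful actions of $A_b$ on $b$ points are equivalent.

The proof weights the large alternating composition factors. Give $A_7$ and $A_8$ weight $3$, give $A_m$ weight $m!/2$ for $m\ge9$, and give all other simple groups weight $1$. Let $\alpha(H)$ be the product of the weights of the composition factors of $H$, and put $\|H\|=|H|\,\alpha(H)$. Both functions are multiplicative over normal subgroups and quotients, and $1\le\alpha(H)\le|H|$. Writing $\alpha_m=\alpha(A_m)$, we have
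$$m!/\alpha_m\le 8!\quad(m\ge0),\qquad b!/\alpha_b\le4^{b-1}\quad(b\ge7). \tag{2}$$

**Lemma 2.** *Let $P$ be primitive of degree $b\ge 2$, where $b\le6$ or $P$ does not contain $A_b$. Let $\nu=\max_{H\le P}\|H\|$. Then $\nu\le4^{b-1}$, and $\nu^2\le K4^{b-1}$ for an absolute constant $K$.*

Proof: If $b\le6$ then $\nu\le b!\le4^{b-1}$. If $|P|\le2^{b-1}$ then $\nu\le|P|^2\le4^{b-1}$. Otherwise $P$ is on Maróti's list. Since $7$ divides $|A_7|$ and $|A_8|$, and $81$ divides $|A_9|$, every $H\le P$ has $\alpha(H)\le3$. This gives $\nu\le3\cdot1344<4^6$ for $b=7,8$, and $\nu\le3^{b+1}\le4^{b-1}$ for $b\ge9$. The second bound follows from $\nu^2\le|P|^4$ and $|P|<50\,b^{\sqrt b}$. □

The next lemma finds alternating groups that act on one orbit only.

**Lemma 3.** *Let $O$ be a largest orbit of $G$, and suppose that no other orbit is isomorphic to it as a $G$-set. Let $B_1,\dots,B_t$ be a block system on $O$ with blocks of size $b\ge7$. If $G^O$ contains $M=\prod_i\mathrm{Alt}(B_i)$, then $G$ contains $M$, extended by the identity outside $O$.*

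Proof: We use the following fact twice. If the images of several normal subgroups under a homomorphism all contain a given perfect group, then so does the image of their intersection. This follows from $[Y_1,Y_2]\le Y_1\cap Y_2$.

The group $M$ is minimal normal in $G^O$ and has trivial centralizer. So each normal subgroup $Z$ of $G$ has $Z^O=1$ or $Z^O\ge M$. If the second alternative holds for $Z=G_{(O')}$ for every other orbit $O'$, the fact proves the lemma. Suppose instead that some $G_{(O')}$ acts trivially on $O$.

Take a maximal chain of invariant partitions of $O'$. The kernels of the actions on these partitions descend from $G$ to $G_{(O')}$. So some partition $\mathcal P$ and its successor $\mathcal Q$ have kernels $Z$ and $Z'$ with $Z^O\ge M$ and $(Z')^O=1$. Say that $\mathcal P$ has $q$ parts, each divided into $e$ parts of $\mathcal Q$. Then $qe\le|O'|\le bt$.

Let $Y$ be the preimage of $M$ in $Z$, a normal subgroup of $G$. For $\Delta\in\mathcal P$, let $\pi_\Delta$ be the action of $Y$ on the $e$ parts of $\mathcal Q$ inside $\Delta$. The intersection of the kernels of the $\pi_\Delta$ is trivial on $O$. By the fact and the simplicity of $A_b$, for each $i$ some $\ker\pi_\Delta$ is trivial on $B_i$. Hence one $\Delta$ serves $u\ge t/q\ge e/b$ indices $i$. The group $\pi_\Delta(Y)$ then has quotient $A_b^u$, and
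$$|\pi_\Delta(Y)|\ge(b!/2)^u>3^{bu}\ge3^e.$$

By maximality of the chain, $\pi_\Delta(Y)$ is normal in a primitive group of degree $e$. Maróti's bound forces that group to contain $A_e$. So $\pi_\Delta(Y)$ is $A_e$ or $S_e$, and having quotient $A_b^u$ forces $e=b$ and $\pi_\Delta(Y)=A_b$.

Thus $\pi_\Delta$ is equivalent to the action of $Y$ on some $B_i$, and $Y_\delta=Y_\beta$ for a part $\delta\in\mathcal Q$ and a point $\beta\in B_i$. This subgroup is normalized by $G_\delta$, and $\beta$ is its only fixed point in $O$. For $\omega'\in\delta$ we obtain $G_{\omega'}\le G_\delta\le G_\beta$. Since $|O'|\le|O|$, these groups are equal. So $O'$ is isomorphic to $O$, a contradiction. □

Proof of Theorem 1: Choose $d\geq 1$ with $4^d\ge K$ and $4^{d-1}\ge(8!)^2$. Define
$$h_G(A)=\frac{[G:G_{(A)}]}{\alpha(G_{(A)})}.$$
Given an ordering and a point $\omega$, let $L$ consist of the points up to and including $\omega$, and $R$ of the points from $\omega$ onwards. We construct an ordering such that, for every $\omega$,
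$$h_G(L)\,h_G(R)\le4^{k-1}|G\omega|^{2d}. \tag{3}$$
This suffices, because $G_{(R)}\le G_{(\Omega\setminus L)}$ gives
$$\lambda(L)^2\le\frac{[G:G_{(L)}]}{|G_{(L)}|}\cdot\frac{[G:G_{(R)}]}{|G_{(R)}|}\le h_G(L)\,h_G(R).$$

We argue by induction on $k$, the case $k=1$ being trivial. If two orbits are isomorphic, delete one and order the remaining points by induction. Then insert each deleted point directly after its partner. Partners have the same stabilizer, so no new pairs $(G_{(L)},G_{(R)})$ arise, and (3) holds.

Otherwise let $O$ be a largest orbit, which has at least two points. Choose a block system $B_1,\dots,B_t$ on $O$ with the smallest possible block size $b\ge2$, allowing $t=1$. The group $P$ induced on a block by its stabilizer is primitive.

Contract each block to a point. Then $G$ induces a group $\bar G$ on $k-(b-1)t$ points. Order these points by induction, and replace each block by its points in any order. The images $\bar L,\bar R$ of $L,R$ are the two segments of the image of $\omega$. Contraction divides $|G\omega|$ by $b$ if $\omega\in O$ and leaves it unchanged otherwise. So it remains to prove
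$$\frac{h_G(L)\,h_G(R)}{h_{\bar G}(\bar L)\,h_{\bar G}(\bar R)}\le
\begin{cases}4^{(b-1)t}&\omega\notin O,\\ b^{2d}\,4^{(b-1)t}&\omega\in O.\end{cases} \tag{4}$$

Let $J$ be the preimage of $\bar G_{(\bar L)}$ in $G$. Let $H_L$ be the group that $J$ induces on the union of the blocks meeting $L$, and let $J_0$ be the kernel of this action. Then $J_0\le G_{(L)}\le J$, and $J_0$ is normal in $J$. Hence
$$[G:G_{(L)}]\le[\bar G:\bar G_{(\bar L)}]\,|H_L|,\qquad
\alpha(G_{(L)})\ge\alpha(J_0)=\frac{\alpha(J)}{\alpha(H_L)}\ge\frac{\alpha(\bar G_{(\bar L)})}{\alpha(H_L)}.$$
With $H_R$ defined in the same way, the ratio in (4) is at most $\|H_L\|\,\|H_R\|$.

*Case 1: $b\le6$, or $P$ does not contain $A_b$.* A subgroup $H$ of $P^s$ has $\|H\|\le\nu^s$, as one sees by projecting onto one factor at a time. If $\omega\notin O$, each block meets just one of $L,R$, and the ratio is at most $\nu^t$. If $\omega\in O$, one block meets both, and the ratio is at most $\nu^{t-1}\nu^2$. Lemma 2 gives (4).

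From now on $b\ge7$ and $P\ge A_b$. Note that $b^4\le4^{b-1}$. Let $N$ be the kernel of the action of $G^O$ on the blocks.

*Case 2: $N=1$.* Then $|H_L|$ divides $t!$ and has no prime factor larger than $b$. By Legendre's formula,
$$|H_L|\le\rho_b^{\,t},\qquad \rho_b=\prod_{p\le b,\ p\text{ prime}}p^{1/(p-1)}.$$
The same holds for $H_R$, so the ratio is at most $\rho_b^{4t}$. We have $\rho_7^4=720\cdot7^{2/3}<4^6$ and $\rho_b^4/\rho_{b-1}^4\le b^{4/(b-1)}\le4$. Thus $\rho_b^4\le4^{b-1}$, which gives (4).

If $N\ne1$, it induces a nontrivial normal subgroup of $P$ on every block. So $M=[N,N]$ is a subdirect product of the groups $\mathrm{Alt}(B_i)$. By Scott's lemma the blocks fall into classes, each carrying one diagonal factor of $M$.

Call two points of $O$ *parallel* if they have the same stabilizer in $M$. A point is parallel to exactly one point in each block of its class, and to no other point. The relation is $G$-invariant, so it defines a block system on $O$. Its block size $s$ is the number of blocks $B_i$ in a class. By the choice of $b$, either $s\ge b$ or $s=1$.

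*Case 3: $s\ge b$.* Elements of $H_L$ preserve parallelism, so each is determined by its action on at most one block from each class. Thus $|H_L|\le(b!)^{t/s}\le b^t$, and likewise for $H_R$. The ratio is at most $b^{4t}\le4^{(b-1)t}$.

*Case 4: $s=1$.* By Lemma 3, $M=\prod_i\mathrm{Alt}(B_i)$ is a normal subgroup of $G$ that is trivial outside $O$. Here we need a sharper estimate. Put $m_i=|B_i\setminus L|$. The group $J$ fixes $L\setminus O$ pointwise and maps $L\cap B_i$ into $B_i$, so
$$[J:G_{(L)}]\le\prod_i b!/m_i!.$$

Consider the map $G_{(L)}\to\bar G_{(\bar L)}$. Its kernel has the normal subgroup $\prod_i\mathrm{Alt}(B_i\setminus L)$. Every element of $[J,J]$ is even on each block meeting $L$, so multiplying it by a suitable element of $M$ puts it in $G_{(L)}$. The image of the map therefore contains the commutator subgroup of $\bar G_{(\bar L)}$, and has the same value of $\alpha$ as $\bar G_{(\bar L)}$. Consequently
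$$h_G(L)\le h_{\bar G}(\bar L)\prod_i\frac{b!}{m_i!\,\alpha_{m_i}}.$$

Multiply this by the corresponding bound for $R$. By (2), a block not containing $\omega$ contributes $b!/\alpha_b\le4^{b-1}$. A block containing $\omega$, with $p$ points before it and $q=b-1-p$ after it, contributes
$$\frac{(b!)^2}{p!\,q!\,\alpha_p\alpha_q}\le(8!)^2\,b^2\binom{b-1}{p}^2\le b^{2d}\,4^{b-1}.$$
This proves (4) and the theorem. □

We can now state the separation result.

**Theorem 2.** *Let $G\le S_k$ be given by generators and act on the columns of an $r\times k$ matrix, and let $c$ be any rational ordering vector. Then $F_c$ can be separated deterministically in time $2^k\,\mathrm{poly}$. It also has an extended formulation with $2^kk^{O(1)}+2rk$ inequalities. In particular, both statements hold for the exact domain $F_{\hat c}$.*

Proof: Compute $\lambda(A)$ for all $A\subseteq\Omega$. A bottleneck path computation in the lattice of subsets finds an ordering that minimizes $\max_j\lambda(\Omega_j)$. By Theorem 1 and Lemma 1, its trellis has $2^kk^{O(1)}$ arcs. We build it level by level, storing cosets by canonical representatives. A longest path solves (1). If its length exceeds $c^Tx$, the corresponding permutation gives a violated inequality, and otherwise $x\in F_c$.

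For the formulation, introduce a potential for each node, equal to zero at the source. Require it to increase along each arc by at least the arc's length, which is linear in $x$, and to be at most $c^Tx$ at the sink. Such potentials exist exactly when no source–sink path is longer than $c^Tx$. □

The algorithm combines with Friedman's matching argument. Call two columns equivalent if they are equal or their transposition lies in $G$. Then $G$ permutes the equivalence classes and contains the symmetric group of each. Contract the classes, and let the value of sending one class to another be that of a maximum weight perfect matching between them. If the induced group $G_0$ moves $k_0$ classes, the running time becomes $\min(2^{k_0},|G_0|)\,\mathrm{poly}$. This is polynomial for the cyclic and symmetric groups of [7].

Symmetries that also complement variables permute the $2n$ literals $x_i,1-x_i$. Applying Theorem 2 to that action separates $F_c$ in time $4^n\,\mathrm{poly}$ for every group of symmetries of the cube.

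## 5 Exact Domains and Ordering Vectors

One might hope that some other exact domain is much easier to separate. We now describe a family of groups that have no exact domains other than the $F_c$.

Let $C\le\mathbb F_2^E$ be a binary linear code of length $m$, and identify codewords with their supports. Take variables $x_i,x_i'$ for $i\in E$, and let $w\in C$ exchange $x_i$ with $x_i'$ for all $i\in w$. Call this group $G_C$. Every permutation group whose orbits have size two is of this form. On the differences $y_i=x_i-x_i'$, the codeword $w$ acts by the map $\sigma_w$ that negates the coordinates in $w$. The sets $F_c$ are those given by $y\in D_a$ for some $a\in\mathbb R^E$, where
$$D_a=\Big\{y\ \Big|\ \sum_{i\in w}a_iy_i\ge0\ \ \forall w\in C\Big\}.$$

**Theorem 3.** *Every exact fundamental domain for $G_C$ equals $F_c$ for some ordering vector $c$. After exchanging the names of some pairs $x_i,x_i'$, it is given by $y\in D_a$ with all $a_i>0$.*

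Exactness is needed. For the even weight code of length three, $y_1\ge0$ and $y_2+y_3\ge0$ define a fundamental domain that is not of the form $F_c$.

**Lemma 4.** *Let $F$ be any fundamental domain for $G_C$. After exchanging some names, $F$ is given by $y\in D$, where $D=\{y\mid d_w^Ty\ge0\ \forall w\in C\setminus\{0\}\}$. Each $d_w$ is nonzero, nonnegative and supported in $w$, and $d_w^Ty\le0$ on $\sigma_wD$. The cones $\sigma_wD$ cover $\mathbb R^E$.*

Proof: Separate $F$ from $wF$ by a hyperplane. Both sets contain all points of $X$ with $y=0$, since these are fixed by the group. So the hyperplane has the form $d_w^Ty=0$, with $d_w^Ty\ge0$ on $F$. An interior point of $\{x\in X\mid y\in D\}$ lies in no $wF$ with $w\ne0$, so it lies in $F$. Taking closures shows that this set is $F$. The covering statement follows by scaling.

One of $\pm e_i$ lies in $D$, and we choose the names so that $e_i\in D$. Then $d_w\ge0$. For $i\notin w$ we have $e_i\in\sigma_wD$, so $(d_w)_i=0$. □

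We will show that the vectors $d_w$ agree locally and then glue them together.

A *circuit* is a minimal nonzero codeword, and every codeword is a disjoint union of circuits. Being equal or lying in a common circuit is an equivalence relation on $E$ [16, Section 4.1]. The code is a direct sum over its classes, called *components*, and is *connected* if there is only one. A *theta* is a triple of circuits that are the only nonzero codewords inside their union. They have the form $T_1\cup T_2$, $T_1\cup T_3$, $T_2\cup T_3$, with the $T_i$ disjoint and nonempty.

Suppose that each circuit $w$ carries a strictly positive vector $d_w\in\mathbb R^w$. A strictly positive vector $a$ *fits* $w$ if $a|_w$ is proportional to $d_w$. The next lemma is a form of the rigidity of binary matroids due to Dress and Wenzel [5], and the claim inside its proof is a case of Tutte's path theorem [19]. We include a proof for completeness.

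**Lemma 5.** *If for every theta some vector fits its three circuits, then some vector fits all circuits.*

Proof: Let $C$ be connected with $|E|\ge2$, and fix $f\in E$. Since $\{f\}$ is not a codeword, erasing coordinate $f$ is a bijection from $C$ to a code $C'$. Let $E_1,\dots,E_s$ be the components of $C'$. We record three facts.

(a) Circuits and thetas of $C'$ lift to circuits and thetas of $C$, and every circuit through $f$ is a lift. Indeed, the codewords of $C'$ inside a set $T$ correspond to those of $C$ inside $T\cup\{f\}$.

(b) A circuit $w$ that is not a lift forms a theta with two circuits through $f$. Indeed, $w$ properly contains a nonzero word of $C'$, whose lift $u$ must contain $f$. The nonzero words inside $w\cup\{f\}$ are then $w,u,u+w$, and these are incomparable.

(c) Each $E_j$ contains a circuit whose lift passes through $f$, because $C$ is connected. Two such lifts from different components form a theta with their sum, because $C'$ is a direct sum.

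*Claim.* Let $\ell$ be an $\mathbb F_2$-linear functional on a connected code, and call a circuit *odd* if $\ell=1$ on it. Any two odd circuits are joined by a sequence of odd circuits in which neighbors lie in a common theta.

We use induction on $|E|$, the case $|E|=1$ being trivial. By (b), each odd circuit is a lift or a neighbor of an odd lift. By (a) and induction, the odd lifts from one $E_j$ are joined to each other. By (c), it now suffices to find an odd lift through $f$ for each $E_j$ that has an odd circuit. Extend the words of $C'$ inside $E_j$ by their $f$-coordinate and by a new coordinate $f'$ equal to $\ell$. Circuits extend to circuits, and both $f$ and $f'$ occur in such extensions, so the extended code is connected. It therefore has a circuit through $f$ and $f'$. As in (a), this projects to a circuit of $C'$, which proves the claim.

We now prove the lemma by induction on $|E|$. Treating components separately, we may assume that $C$ is connected and $|E|\ge2$. Give each circuit of $C'$ the restriction of the vector of its lift. By (a) and induction, some $a'$ fits all circuits of $C'$.

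For a circuit $w$ through $f$, let $\tau(w)$ be the unique value of the $f$-coordinate for which $(a',\tau(w))$ fits $w$. Suppose that two such circuits project into a theta of $C'$. They share a coordinate other than $f$ and are fitted by a common vector, so they have the same $\tau$. Apply the claim to $E_j$, with $\ell$ the $f$-coordinate of the lift. It shows that $\tau$ is constant on the lifts from $E_j$ through $f$.

Rescale $a'$ on each $E_j$ to make this constant $1$. Then $a=(a',1)$ fits all lifts. For any other circuit $w$, take a vector fitting the theta in (b) and normalize its $f$-coordinate to $1$. It agrees with $a$ on both circuits through $f$, and hence on $w$. □

Proof of Theorem 3: Take $D$ and $d_w$ from Lemma 4. We first establish a local covering property.

(∗) *For every $T\subseteq E$ and every $y$, there is a codeword $w\subseteq T$ such that $d_u^T\sigma_wy\ge0$ whenever $d_u$ is supported in $T$.*

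Let $z$ be the indicator vector of $E\setminus T$, so $z\in D$. If $w\not\subseteq T$ then $\sigma_wz\ne z$, and exactness gives $\sigma_wz\notin D$. Since $D$ is closed, for small $\epsilon>0$ a codeword $w$ that carries $z+\epsilon y$ into $D$ must lie inside $T$. As $\sigma_wz=z$ and $d_u^Tz=0$, this proves (∗).

Let $u$ be a circuit. If the support $T$ of $d_u$ were smaller than $u$, it would contain no nonzero codeword, and $y=-d_u$ would contradict (∗). So $d_u$ is strictly positive on $u$.

Next apply (∗) to the union of a theta. Write its three linear forms as
$$p_1+p_2,\qquad p_1'+p_3,\qquad p_2'+p_3',$$
where $p_i,p_i'$ are forms on $\mathbb R^{T_i}$ with positive coefficients. If $p_i$ and $p_i'$ were not proportional, some $y$ supported on $T_i$ would have $p_i=1$ and $p_i'=-1$. Its only images are $\pm y$, contrary to (∗). So after rescaling, the forms are
$$p_1+p_2,\qquad p_1+p_3,\qquad p_2+\mu^3p_3$$
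for some $\mu>0$.

Choose $y$ with $(p_1,p_2,p_3)=(-\mu,-\mu^2,-1)$. All three forms are negative at $y$. Its other images have the values
$$(-\mu,\mu^2,1),\qquad(\mu,-\mu^2,1),\qquad(\mu,\mu^2,-1).$$
At each of these, nonnegativity of the three forms requires both $\mu\le1$ and $\mu\ge1$. So (∗) gives $\mu=1$, and one vector fits the theta.

By Lemma 5, some $a>0$ fits all circuits, and hence $D\subseteq D_a$. An interior point of $D_a$ is the only point of its orbit in $D_a$, so it must belong to $D$. Thus $D=D_a$. □

## 6 Lower Bounds for Separation

The *negative codeword problem* for $C$ is the following: given $\psi\in\mathbb Z^E$, find $w\in C$ with $\sum_{i\in w}\psi_i<0$, or report that there is none. Separating $F_{\hat c}$ for $G_C$ is an instance of this problem. We show that, conversely, separating any exact domain solves it. The vector $a$ of Theorem 3 is unknown and may be irrational, so it must first be approximated.

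**Lemma 6.** *Let $F$ be an exact fundamental domain for $G_C$. Suppose that every binary point outside $F$ has distance at least $2^{-N}$ from $F$. Given $N$, a basis of $C$ and a membership oracle for $F$, the negative codeword problem can be solved in time polynomial in $m$, $N$ and the length of $\psi$.*

Proof: We test $y\in D$ by scaling $y$ into $[-1,1]^E$ and querying the point with $x_i=\max(y_i,0)$ and $x_i'=\max(-y_i,0)$. Querying the $e_i$ tells us which names to exchange. After this $D=D_a$ with $a>0$. Rescaling $a$ on a component does not change $D_a$.

In a component with at least two elements, choose $i\ne j$ with $a_i$ largest and $a_j$ smallest. Let $w$ be a circuit through both, and let $z$ be the indicator vector of $E\setminus w$. Then $z-e_j\notin D$, and this vector comes from a binary point. However, $z-e_j+(a_j/a_i)e_i\in D$, because every other circuit through $j$ has an element outside $w$, of weight at least $a_j$. Hence all ratios within a component lie in $[2^{-N},2^N]$.

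Now let $i\ne j$ be any elements of a circuit $w$, with $z$ defined as before. For $\tau>0$, the same reasoning gives
$$z+2^{-N}(\tau e_i-e_j)\in D\iff\tau\ge a_j/a_i.$$
So bisection finds $a_j/a_i$ to relative error $\eta$ with $O(N+\log(1/\eta))$ queries. The rows of a reduced echelon basis of $C$ are circuits, and chains of overlapping rows connect each component. We can therefore approximate a suitably scaled $a$ by a rational vector $\tilde a$, to polynomially many bits of relative precision.

Put $\psi_i'=\psi_i+1/(2m)$. A nonzero codeword has $\psi'$-weight at most $-1/2$ if its $\psi$-weight is negative, and at least $1/(2m)$ otherwise. Choose the precision so that $\max_i|a_i/\tilde a_i-1|\cdot\sum_i|\psi_i'|<1/(2m)$. Then the vector $(\psi_i'/\tilde a_i)_i$ lies outside $D$ exactly when a negative codeword exists.

To find one, raise the weights one at a time to $1+\sum_i|\psi_i|$, keeping each change if a negative codeword survives. The coordinates left unchanged form a negative codeword. □

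A separation algorithm supplies the number $N$. If it outputs at most $T$ bits on binary points, then clearing denominators shows that $N=O(T+\log n)$ suffices. So for these groups Friedman's domain is, up to polynomial overhead, as easy to separate as any exact domain.

Products of groups let us relax exactness.

**Lemma 7.** *Let $F$ be a fundamental domain of multiplicity less than $2^t$ for the product of $t$ disjoint copies of $G_C$. Let $F_j$ be the face of $F$ on which all variables outside copy $j$ vanish. Then some $F_j$ is an exact fundamental domain for $G_C$.*

Proof: Apply Lemma 4 to the direct sum of the $t$ codes. The images of $F_j$ cover the $j$th cube. For a nonzero codeword $w$ in copy $j$, the vector $d_w$ is nonzero and supported in that copy, so it separates $F_j$ from $wF_j$. Thus each $F_j$ is a fundamental domain. If each contained two equivalent binary points, their $2^t$ concatenations would be equivalent. All would lie in $F$, since $D$ is a convex cone. □

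**Theorem 4.** *Choose, in any way, a fundamental domain for each permutation group whose orbits have size two. Let $n$ denote the number of variables.*

1. *If all the domains are exact, then under ETH no algorithm separates them in time $2^{o(n)}\,\mathrm{poly}$.*
2. *Fix $\epsilon>0$. If all the domains have multiplicity at most $2^{n^{1-\epsilon}}$, then no algorithm separates them in polynomial time unless P = NP.*
3. *For an explicit infinite family of these groups, every extended formulation of every exact fundamental domain has $2^{\Omega(n/\log n)}$ inequalities.*

Proof: Given a graph $\Gamma$ with vertex set $V$, define a code $C$ of length $m=1+2|V|+|E(\Gamma)|$. Its words $\xi$ have free coordinates $\xi_0$ and $\xi_v$ for $v\in V$, together with $\xi_v'=\xi_0\oplus\xi_v$ and $\xi_{uv}=\xi_u\oplus\xi_v$ for the edges $uv$. Consider the real linear form
$$\varphi(\xi)=\sum_v(\xi_v+\xi_v'-\xi_0)+\sum_{uv}(\xi_u+\xi_v-\xi_{uv}).$$
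On codewords it equals $2\sum_v\xi_v(1-\xi_0)+2\sum_{uv}\xi_u\xi_v$. So it is nonnegative there, and it vanishes on a nonzero codeword exactly when $\xi_0=1$ and the $\xi_v$ describe a stable set. For an integer $q\ge0$, the codewords on which
$$|V|\,\varphi(\xi)+q\,\xi_0-\sum_v\xi_v$$
is negative therefore correspond to the stable sets with more than $q$ vertices.

For part 1, Lemma 6 would find a maximum stable set in time $2^{o(|V|+|E(\Gamma)|)}$. By the sparsification lemma [11] and the standard reduction from 3-SAT, this contradicts ETH.

For part 2, take $t=(2m)^{\lceil1/\epsilon\rceil}$ copies of $G_C$. Then $n=2mt$ is polynomial in $m$, and $n^{1-\epsilon}<t$. By Lemma 7 some $F_j$ is exact. Run the algorithm of Lemma 6 for every $j$ and every $q\le|V|$, stopping it at its time bound, and keep the largest output that is a stable set. This is a maximum stable set, found in polynomial time.

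For part 3, suppose that an exact domain for $G_C$ has a formulation with $s$ inequalities. By Theorem 3, homogenizing and projecting gives a formulation of $D_a$ with $s+1$ inequalities. Farkas' lemma gives one of the same size for the dual cone. Since $a>0$, rescaling the coordinates turns the dual cone into the cone generated by the codewords. Imposing $\varphi=0$ and $\xi_0=1$, and projecting to the $\xi_v$, yields the stable set polytope of $\Gamma$. Göös, Jain and Watson [8, Theorem 1 and the remark after it] give explicit bounded-degree graphs for which this polytope needs $2^{\Omega(|V|/\log|V|)}$ inequalities. For these graphs $n=\Theta(|V|)$. □

Any stronger bound for stable set polytopes of sparse graphs transfers to part 3 in the same way; see [22] for recent work on such bounds.

## 7 Conclusions

Every permutation group on $n$ variables has an exact fundamental domain that can be separated in time $2^n\,\mathrm{poly}$. Under ETH, no choice of exact domains achieves $2^{o(n)}\,\mathrm{poly}$. In this worst-case sense, nothing is lost by using Friedman's ordering vectors.

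Some questions remain. The base $2$ is optimal for trellises, but we have not shown it to be optimal for all algorithms, and the polynomial factor in Theorem 1 is large. Our upper bound covers all symmetries of the cube, but not general affine actions on other polytopes. It would also be useful to know whether every exact domain for simultaneous row and column symmetry is hard to separate.
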